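\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cc}{\mathrm{c}}

\title[The Continuum Limit of Fractional Difference Problems]{The Continuum Limit\\ of Fractional Difference Problems\\ of the Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the limit, as the time step tends to zero, of discrete variational problems with a left and a right fractional difference of orders $\alpha,\beta\in(0,1)$. The boundary values are zero and the Lagrangian satisfies coercivity and Lipschitz conditions of power type; convexity is not assumed. For $\alpha\ne\beta$ the discrete minima always tend to the infimum of the Riemann--Liouville problem. For $\alpha=\beta$ they tend to the minimum of another problem, which may be strictly smaller. Its Lagrangian is computed for two quadratic wells, where its gradient can contain a devil's staircase. For equal orders we also show that no local condition of Legendre type characterizes convergence to the continuous problem, and that one polynomial Lagrangian defeats every summable convolution scheme that does not annihilate the alternating sequence. A two-grid method restores convergence when the ratio of the steps tends to infinity.
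\end{abstract}

\maketitle

\section{Introduction}

Derivatives of noninteger order \cite{SKM} are now a standard way of describing memory in mechanics, control and signal processing. A discrete counterpart was developed by Miller and Ross \cite{MR} and by Atici and Eloe \cite{AE}. On this basis Bastos, Ferreira and Torres \cite{BFT1} founded a discrete-time fractional calculus of variations, and proved its Euler--Lagrange and Legendre conditions. With step $h=1/N$ and zero boundary values, their problem reads
\begin{equation}\tag{$P_h$}
\cL_h(y)=h\sum_{n=0}^{N-1}L\bigl(nh,\,y(nh+h),\,D_h^+y(nh),\,D_h^-y(nh)\bigr)\longrightarrow\min ,
\end{equation}
where $D_h^+$ is the left difference of order $\alpha$ and $D_h^-$ is the right difference of order $\beta$ (the notation is explained in Section~\ref{sec:prel}). It is modelled on the problem of Agrawal \cite{Ag},
\begin{equation}\tag{$P_0$}
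\cL_0(y)=\int_0^1L\bigl(t,y(t),D_0^+y(t),D_0^-y(t)\bigr)\,dt\longrightarrow\min ,
\end{equation}
in which $D_0^\pm$ are the Riemann--Liouville derivatives.

The basic question about the two theories is whether the first one approximates the second. Convergence as $h\to0$ was observed in examples in \cite{BFT2}, and discretizations of this type underlie the direct methods of \cite{PAT} and the variational integrators of \cite{BCGI}. On the continuous side, Legendre conditions were studied in \cite{BF,LT}, existence for two-sided functionals in \cite{FS}, and relaxation for the Riesz fractional gradient in \cite{KS}. We know of no earlier identification of the limit of $(P_h)$ for nonconvex Lagrangians, which are the ones for which a Legendre condition carries information.

This paper has two goals. The first is to identify that limit, for all $\alpha,\beta\in(0,1)$ and all Lagrangians satisfying the coercivity and continuity conditions \eqref{H1}--\eqref{H2} below (Theorem~\ref{thm:limit}). If $\alpha\neq\beta$, the limit is the relaxation of $(P_0)$. If $\alpha=\beta$, it can be a different problem. The reason is that the phase shift between the left and the right derivative is the same at all positive frequencies, whereas for the two differences it depends on the frequency. The grid therefore supports oscillations that have no continuous analogue.

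The second goal is to understand the case $\alpha=\beta$. We prove the following.
\begin{itemize}
\item For Lagrangians $F(v,w)+V(t,u)$, convergence of the minima for all $V$, convergence of the minimizers for all $V$, and the equality of two envelopes of $F$ are equivalent (Theorem~\ref{thm:crit}).
\item If $F$ is the squared distance to two points $\pm(a,b)$, these properties hold exactly when $ab\ge0$. For $ab<0$ the limit Lagrangian has one quadratic piece for each rational number in $[-1,1]$ (Theorem~\ref{thm:wells}).
\item No local condition on $F$, of any order, characterizes these properties (Theorem~\ref{thm:leg}).
\item Changing the weights of the differences does not help. One polynomial problem, which has a minimizer, is given a wrong value by every summable convolution scheme that does not annihilate $(-1)^n$ (Theorem~\ref{thm:barrier}).
\item Placing the unknowns on a coarser grid restores convergence if the ratio of the steps tends to infinity, but not in general if it is fixed (Theorem~\ref{thm:two}).
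\end{itemize}

Several ideas are borrowed. The proof of Theorem~\ref{thm:limit} follows the usual cut-off method of $\Gamma$-convergence \cite{AC,Br}, and its continuous half, which we need only for comparison, is in the spirit of \cite{FM,KS}. In Theorem~\ref{thm:wells} we use Kohn's Fourier treatment of two wells \cite{Ko}. It leads here to an Ising chain of the kind whose ground states were found by Hubbard \cite{Hu} and by Pokrovsky and Uimin \cite{PU}, and whose staircase was found by Bak and Bruinsma \cite{BB}. Related locking effects in nonconvex lattices are studied in \cite{BCST}. Theorem~\ref{thm:leg} uses a separately convex function of Tartar's type \cite{Ta} and the localization argument that Kristensen \cite{Kr} applied to \v{S}ver\'ak's example \cite{Sv}. Those last two results concern systems in several variables, while here there is one unknown function of one variable.

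Section~\ref{sec:prel} contains the definitions and the basic estimates. The theorems are stated and proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:conc} lists some questions that remain open.

\section{Preliminaries}\label{sec:prel}

Fix $\alpha,\beta\in(0,1)$ and $1<p<\infty$, and put $\lambda=\max\{\alpha,\beta\}$. The norm of $L^p(0,1)$ is written $\|\cdot\|$, and $\langle f\rangle$ is the mean of a periodic function or sequence. Constants $C$ never depend on $h$. Define $c_j^\gamma$ by $(1-x)^\gamma=\sum_{j}c_j^\gamma x^j$, with $c_j^\gamma=0$ for $j<0$. For $0<\gamma<1$ we have $c_0^\gamma=1$, $\sum_jc_j^\gamma=0$ and, for $j\ge1$,
\begin{equation}\label{coef}
-Cj^{-1-\gamma}\le c_j^\gamma<0,\qquad
c_j^{\gamma-1}=\frac{j^{-\gamma}}{\Gamma(1-\gamma)}+O(j^{-1-\gamma}).
\end{equation}

\begin{definition}
For $h>0$, a bounded function $y$ on $h\Z$, and $t\in h\Z$, let
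\[
D_h^+y(t)=h^{-\alpha}\sum_{j\ge0}c_j^\alpha\,y(t+h-jh),\qquad
D_h^-y(t)=h^{-\beta}\sum_{j\ge0}c_j^\beta\,y(t+jh).
\]
For a bounded Lipschitz function $y$ on $\R$, let
\begin{align*}
D_0^+y(t)&=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{y(t)-y(t-s)}{s^{1+\alpha}}\,ds,\\
D_0^-y(t)&=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\frac{y(t)-y(t+s)}{s^{1+\beta}}\,ds .
\end{align*}
In both cases we write $D_hy=(D_h^+y,D_h^-y)$.
\end{definition}

The fractional sums of \cite{BFT1} of order $1-\alpha$ have the coefficients $c_j^{\alpha-1}$. Hence $D_1^\pm$, applied to a function extended by zero, are exactly the left and right differences of that paper.

Put $[t]_h=h\lfloor t/h\rfloor$ for $h>0$, and $[t]_0=t$. We extend $D_hy$ to $\R$ by $D_hy(t)=D_hy([t]_h)$ and write $y^\sigma(t)=y([t]_h+h)$. Let $\cF_0$ be the space of Lipschitz functions on $\R$ that vanish outside $(0,1)$. For $h=1/N$, let $\cF_h\subset\cF_0$ consist of the functions that are affine between consecutive points of $h\Z$. Problem $(P_h)$ is posed on $\cF_h$ and, for $h=0$ as well as for $h>0$,
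\[
\cL_h(y)=\int_0^1L\bigl([t]_h,y^\sigma(t),D_hy(t)\bigr)\,dt .
\]

On $\cF_0$ the operators $D_0^\pm$ are the Riemann--Liouville derivatives \cite{SKM}. For $0<t<1$,
\begin{equation}\label{RL}
D_0^+y(t)=\int_0^t\frac{(t-s)^{-\alpha}}{\Gamma(1-\alpha)}\,y'(s)\,ds,\qquad
y(t)=\int_0^t\frac{(t-s)^{\alpha-1}}{\Gamma(\alpha)}\,D_0^+y(s)\,ds ,
\end{equation}
and the mirror formulas hold for $D_0^-$. Young's inequality gives $\|y\|\le C\|D_0y\|\le C\|y'\|$ and, for $0<s<1$,
\begin{equation}\label{transl}
\|y(\cdot+s)-y\|_{L^p(0,1-s)}\le C\min\bigl\{s^\alpha\|D_0^+y\|,\ s^\beta\|D_0^-y\|\bigr\}.
\end{equation}
Let $X$ be the completion of $\cF_0$ for the norm $\|D_0y\|$. It is reflexive, being isometric to a closed subspace of $L^p(0,1;\R^2)$, and $C_c^\infty(0,1)$ is dense in it. Fractional integrals are injective and compact on $L^p(0,1)$, so \eqref{RL} embeds $X$ compactly in $L^p(0,1)$.

\begin{lemma}\label{lem:cons}
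Let $h=1/N$. Then
\begin{align}
\|D_h^+y-D_0^+y\|&\le Ch^{1-\alpha}\|y'\|, && y\in\cF_0,\label{cons}\\
h^{1-\alpha}\|y'\|&\le 2\|D_h^+y\|, && y\in\cF_h,\label{inv}
\end{align}
and the same holds for the right operators, with $\beta$ in place of $\alpha$. Consequently,
\begin{equation}\label{stab}
\|y\|+\|D_0y\|\le C\|D_hy\|,\qquad \|y^\sigma-y\|\le 2h^\alpha\|D_hy\|,\qquad y\in\cF_h .
\end{equation}
\end{lemma}

\begin{proof}
Let $R(x)=x^{-\alpha}/\Gamma(1-\alpha)$ for $x>0$, and $R(x)=0$ otherwise. From $(1-x)^\alpha=(1-x)^{\alpha-1}(1-x)$ and \eqref{RL},
\[
D_h^+y(t)-D_0^+y(t)=h^{-\alpha}\int_0^1\Bigl(c^{\alpha-1}_{\lfloor t/h\rfloor-\lfloor s/h\rfloor}-R\bigl(\tfrac{t-s}{h}\bigr)\Bigr)y'(s)\,ds .
\]
The bracket is bounded in modulus by $E((t-s)/h)$, where $E(x)=\max_{|j-x|<1}|c_j^{\alpha-1}-R(x)|$. By \eqref{coef}, $E\in L^1(\R)$, and Young's inequality gives \eqref{cons}.

Since $D_h^+y$ vanishes at the negative grid points, the identity $1-x=(1-x)^{1-\alpha}(1-x)^\alpha$ gives
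\[
y(nh+h)-y(nh)=h^\alpha\sum_{j=0}^nc_j^{1-\alpha}D_h^+y(nh-jh).
\]
As $\sum_j|c_j^{1-\alpha}|=2$, we obtain \eqref{inv}. The reflection $t\mapsto1-t$ gives the statements for the right operators. Finally, \eqref{stab} follows from these bounds and from $\|y^\sigma-y\|\le h\|y'\|$.
\end{proof}

The next lemma allows us to localize.

\begin{lemma}\label{lem:comm}
Let $\chi$ be bounded and Lipschitz on $\R$, and let $0\le h\le1$. There is a positive measure $\nu_h$, of mass bounded independently of $h$, such that
\[
|D_h(\chi\eta)(t)-\chi(t)D_h\eta(t)|\le\int|\eta(t-s)|\,d\nu_h(s)
\]
for all $\eta$ in the domain of $D_h$. If $h>0$, then $t\in h\Z$ and $\nu_h$ is carried by $h\Z$.
\end{lemma}

\begin{proof}
For $h>0$ the first component of the difference is
\[
h^{-\alpha}\sum_{j\ge0}c_j^\alpha\bigl(\chi(t+h-jh)-\chi(t)\bigr)\eta(t+h-jh),
\]
and $h^{-\alpha}\sum_j|c_j^\alpha|\min\{1,(j+1)h\}\le C$ by \eqref{coef}. For $h=0$ use $\int_0^\infty s^{-1-\alpha}\min\{1,s\}\,ds<\infty$. The second component is treated in the same way.
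\end{proof}

We end with the action on exponentials. The operators $D_0^+$ and $D_0^-$ multiply $e^{ikt}$ by $(ik)^\alpha$ and $(-ik)^\beta$. The operators $D_1^+$ and $D_1^-$ multiply $e^{in\theta}$ by $e^{i\theta}(1-e^{-i\theta})^\alpha$ and $(1-e^{i\theta})^\beta$. These symbols vanish only at frequency zero.

Suppose now that $\alpha=\beta$. For $0<\theta<2\pi$ we have $1-e^{-i\theta}=2\sin(\theta/2)e^{i(\pi-\theta)/2}$. Hence the pairs $D_1\eta$, with $\eta$ real and periodic, are exactly the real periodic pairs $(f,g)$ of mean zero such that
\begin{equation}\label{phase}
\hat f(\theta)=e^{i\varphi(\theta)}\hat g(\theta),\qquad \varphi(\theta)=\alpha\pi+(1-\alpha)\theta,\qquad 0<\theta<2\pi .
\end{equation}
The corresponding relation for trigonometric polynomials $(f,g)=D_0\eta$ is
\begin{equation}\label{phase0}
\hat f(k)=e^{i\alpha\pi\operatorname{sgn}k}\,\hat g(k).
\end{equation}

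\section{Main Results}\label{sec:main}

We write $z=(v,w)$. A Lagrangian $L(t,u,z)$ on $[0,1]\times\R\times\R^2$ is called \emph{admissible} if
\begin{gather}
L(t,u,z)\ge c|z|^p-C(1+|u|),\label{H1}\\
|L(t,u,z)-L(t',u',z')|\le C\Lambda^{p-1}\bigl(|u-u'|+|z-z'|\bigr)+\Lambda^p\,\omega(|t-t'|).\label{H2}
\end{gather}
Here $c>0$, $\Lambda=1+|u|+|u'|+|z|+|z'|$, and $\omega$ is bounded and nondecreasing with $\omega(0+)=0$. In particular, $|L(t,u,z)|\le C(1+|u|+|z|)^p$.

\subsection{The Continuum Limit}

Let $\Pi$ be the projection of $\R^2$ that keeps the components of order $\lambda$. Thus $\Pi z=(v,0)$ if $\alpha>\beta$, $\Pi z=(0,w)$ if $\alpha<\beta$, and $\Pi z=z$ if $\alpha=\beta$.

\begin{definition}
Let $F:\R^2\to\R$ be continuous and bounded below. Its \emph{discrete} and \emph{continuous envelopes} are
\begin{align*}
F^\dd(z)&=\inf\bigl\{\langle F(z+\Pi D_1\eta)\rangle:\ \eta:\Z\to\R\text{ periodic}\bigr\},\\
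F^\cc(z)&=\inf\bigl\{\langle F(z+\Pi D_0\eta)\rangle:\ \eta:\R\to\R\text{ periodic and Lipschitz}\bigr\}.
\end{align*}
For $\bullet\in\{\dd,\cc\}$ we denote by $L^\bullet$ the envelope of $L$ with respect to $z$, and we put
\[
\cL^\bullet(y)=\int_0^1L^\bullet(t,y,D_0y)\,dt,\qquad y\in X .
\]
\end{definition}

For $\alpha=\beta$ we identify $\R^2$ with $\mathbb{C}$ by means of
\[
\zeta(v,w)=v-e^{-i\alpha\pi}w .
\]
The Laplacian in $\zeta$ is a positive multiple of $\partial_v^2+2\cos(\alpha\pi)\partial_v\partial_w+\partial_w^2$.

\begin{lemma}\label{lem:env}
\begin{enumerate}
\item[(i)] If $L$ is admissible, so are $L^\dd$ and $L^\cc$.
\item[(ii)] $F^\dd\le F^\cc\le F$, with equality throughout if $F$ is convex.
\item[(iii)] If $\alpha\neq\beta$, then $F^\dd=F^\cc$ is the convex envelope of $F$ in the variable of higher order.
\item[(iv)] If $\alpha=\beta$ and $F$ is subharmonic in $\zeta$, then $F^\cc=F$.
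\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be $D_1$ or $D_0$. Since $\langle\Pi D\eta\rangle=0$, Jensen's inequality shows that convex minorants of $F$ are minorants of both envelopes. This gives \eqref{H1} for $L^\bullet$, and the last assertion of (ii). In the definition of $L^\bullet(t,u,z)$ we may keep only those $\eta$ that do at least as well as $\eta=0$. By \eqref{H1}, they satisfy
\begin{equation}\label{cell}
\langle|\Pi D\eta|^p\rangle\le C(1+|u|+|z|)^p .
\end{equation}
Using them as competitors at $(t',u',z')$, and applying H\"older's inequality, we get \eqref{H2} for $L^\bullet$.

By scaling and Fej\'er summation, $F^\cc$ can be computed with trigonometric polynomials $\eta$ of period $1$. For such $\eta$ put $\eta_N(n)=N^\lambda\eta(n/N)$. The symbols show that $\Pi D_1\eta_N(n)-\Pi D_0\eta(n/N)\to0$ uniformly in $n$. Hence $F^\dd\le F^\cc$, and $F^\cc\le F$ is clear.

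Suppose that $\alpha>\beta$. The function $D_0^+\eta$ runs over all real trigonometric polynomials of mean zero. These approximate, boundedly and almost everywhere, every two-valued step function of mean zero. So $F^\cc$ is at most the convex envelope of $F$ in $v$, while $F^\dd$ is at least this envelope by Jensen's inequality. The case $\alpha<\beta$ is symmetric.

Finally, let $\alpha=\beta$. By \eqref{phase0}, $\zeta(D_0\eta(t))=P(e^{2\pi it})$ for a polynomial $P$ with $P(0)=0$. Thus (iv) is the mean value inequality for the composition of a subharmonic function with $\zeta(z)+P$.
\end{proof}

\begin{theorem}[The continuum limit]\label{thm:limit}
Let $L$ be admissible. Let either $h_k=1/N_k\to0$ and $\bullet=\dd$, or $h_k=0$ for all $k$ and $\bullet=\cc$.
\begin{enumerate}
\item[(a)] If $y_k\in\cF_{h_k}$ and $\sup_k\cL_{h_k}(y_k)<\infty$, then a subsequence converges in $L^p$ to an element of $X$.
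\item[(b)] If $y_k\in\cF_{h_k}$ and $y_k\to y\in X$ in $L^p$, then $\cL^\bullet(y)\le\liminf\cL_{h_k}(y_k)$.
\item[(c)] Every $y\in X$ is the $L^p$ limit of some $y_k\in\cF_{h_k}$ with $\cL_{h_k}(y_k)\to\cL^\bullet(y)$.
\end{enumerate}
Consequently,
\begin{equation}\label{main}
\lim_{h\to0}\ \min_{\cF_h}\cL_h=\min_X\cL^\dd\ \le\ \min_X\cL^\cc=\inf_{\cF_0}\cL_0 .
\end{equation}
The solutions of $(P_h)$ have $L^p$ limit points as $h\to0$, and all of these minimize $\cL^\dd$. The minimizers of $\cL^\cc$ are exactly the $L^p$ limits of minimizing sequences of $(P_0)$.
\end{theorem}

\begin{proof}
We write $h$ for $h_k$. The letter $D$ stands for $D_1$ in the discrete case and for $D_0$ in the continuous case. Note that \eqref{stab} also holds for $h=0$.

\emph{Compactness.} By \eqref{H1} and \eqref{stab}, $\cL_h(y)\ge\frac c2\|D_hy\|^p-C$ on $\cF_h$. So $(P_h)$ has a solution for $h>0$, and a sequence as in (a) is bounded in $X$. Reflexivity and the compact embedding give (a).

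\emph{Freezing the coefficients.} Fix $y\in X$. There are $\tilde y_k\in\cF_h$ with $\tilde y_k\to y$ and $D_h\tilde y_k\to D_0y$ in $L^p$. Indeed, for $y\in\cF_0$ one takes $y$ itself if $h=0$, and its interpolant if $h>0$, using \eqref{cons}. The general case follows by density.

Given $0<\varepsilon<1$, choose a step function $(\tau,u,z)$, constant on the intervals $I_i$ of a finite partition of $(0,1)$, such that
\[
\sup_t|\tau(t)-t|+\|u-y\|+\|z-D_0y\|\le\varepsilon .
\]
Suppose that $y_k=\tilde y_k+\eta_k$, where $\eta_k\in\cF_h$, $\|\eta_k\|\to0$, and $r_k=D_h\eta_k$ is bounded in $L^p(0,1)$. By \eqref{H2}, \eqref{stab}, Lemma~\ref{lem:env}(i) and H\"older's inequality,
\begin{multline}\label{freeze}
\limsup_k\Bigl|\cL_h(y_k)-\int_0^1L(\tau,u,z+r_k)\,dt\Bigr|\\
+\Bigl|\cL^\bullet(y)-\int_0^1L^\bullet(\tau,u,z)\,dt\Bigr|\le C\bigl(\varepsilon+\omega(2\varepsilon)\bigr),
\end{multline}
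where $C$ depends only on $L$, on $y$, and on a bound for $\limsup\|r_k\|$.

\emph{Lower bound.} Passing to a subsequence, we may assume that $\cL_h(y_k)$ has a finite limit. Then $\eta_k=y_k-\tilde y_k$ is as above. We may also assume that $(1+|r_k|^p)\,dt$ converges weakly to a finite measure $\mathfrak m$ on $[0,1]$.

We first show that
\begin{equation}\label{low}
r_k-\Pi r_k\to0\quad\text{in }L^p_{\mathrm{loc}}(0,1).
\end{equation}
There is nothing to prove if $\alpha=\beta$, and by symmetry we may take $\alpha>\beta$. For $h>0$ and $t\in h\Z$,
\[
D_h^-\eta_k(t)=h^{-\beta}\sum_{j\ge1}|c_j^\beta|\bigl(\eta_k(t)-\eta_k(t+jh)\bigr).
\]
Split the sum at $jh=\delta$; if $h=0$, split the defining integral at $s=\delta$. On a grid cell, the values of an affine function are bounded by a constant times its $L^p$ mean. Since $\eta_k$ is bounded in $X$, it follows from \eqref{coef} and \eqref{transl} that, for large $k$,
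\[
\|D_h^-\eta_k\|_{L^p(0,1-2\delta)}\le C\delta^{\alpha-\beta}+C\delta^{-\beta}\|\eta_k\|.
\]
Letting $k\to\infty$ and then $\delta\to0$ gives \eqref{low}.

By \eqref{freeze}, it now suffices to prove that
\begin{equation}\label{claim}
\liminf_k\int_IF(z_0+r_k)\,dt\ge|I|\,F^\bullet(z_0)
\end{equation}
for every interval $I=(s_0,s_1)\subset(0,1)$, every $z_0$, and every $F=L(t_0,u_0,\cdot)$. Adding a constant, we assume that $F\ge0$. Take $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on an open interval $I'$. Let $\xi_k$ be the periodic extension of $\chi\eta_k$ from the interval $I^k=([s_0]_h,[s_1]_h)$.

There is a fixed bounded Lipschitz function $\tilde\chi$, equal to $1$ near $\bar I$, such that $\tilde\chi\xi_k=\chi\eta_k$ for large $k$. Apply Lemma~\ref{lem:comm} to both products. Since $\|\eta_k\|\to0$, Minkowski's inequality gives
\[
D_h\xi_k=D_h(\chi\eta_k)+o(1)=\chi r_k+o(1)\quad\text{in }L^p(I^k).
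\]
By \eqref{low}, we also have $\Pi D_h\xi_k=\chi r_k+o(1)$ there. Now $n\mapsto h^{-\lambda}\xi_k(nh)$ is a competitor for $F^\dd$ if $h>0$, and $\xi_k$ is a competitor for $F^\cc$ if $h=0$. Therefore
\[
|I|\,F^\bullet(z_0)\le\liminf_k\int_{I^k}F(z_0+\Pi D_h\xi_k)\,dt=\liminf_k\int_IF(z_0+\chi r_k)\,dt .
\]
The last integral is at most
\[
\int_IF(z_0+r_k)\,dt+C\int_{\operatorname{supp}\chi\setminus I'}(1+|r_k|^p)\,dt+C|I\setminus I'| .
\]
The set $\operatorname{supp}\chi\setminus I'$ is compact, so the upper limit of the last two terms is at most $C\mathfrak m(I\setminus I')$, with $C$ independent of $\chi$. This tends to zero as $I'$ increases to $I$. We have proved \eqref{claim}, and hence (b).

\emph{Upper bound.} Let $(\tau_i,u_i,z_i)$ be the value of the step function on $I_i$. Choose a periodic $\phi_i$ that satisfies \eqref{cell} at this value and
\[
\langle L(\tau_i,u_i,z_i+\Pi D\phi_i)\rangle\le L^\bullet(\tau_i,u_i,z_i)+\varepsilon .
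\]
Take $\chi_i\in C_c^\infty(I_i)$ with $0\le\chi_i\le1$. Put $\delta=h_k$ in the discrete case and $\delta=1/k$ in the continuous case. Let $\eta_k\in\cF_h$ agree with $\delta^\lambda\sum_i\chi_i(t)\phi_i(t/\delta)$ on the grid, or everywhere if $h=0$. Then $\eta_k\to0$ uniformly and, by Lemma~\ref{lem:comm},
\[
r_k(t)=\sum_i\chi_i(t)\,(\Pi D\phi_i)(t/\delta)+o(1)\quad\text{uniformly}.
\]
By \eqref{cell}, $\limsup\|r_k\|$ is bounded independently of $\varepsilon$. If each $\chi_i$ equals $1$ on a sufficiently large subinterval of $I_i$, periodic averaging gives
\[
\limsup_k\int_0^1L(\tau,u,z+r_k)\,dt\le\int_0^1L^\bullet(\tau,u,z)\,dt+2\varepsilon .
\]
Now \eqref{freeze}, a diagonal argument and (b) give (c).

\emph{Consequences.} By (c), $\limsup_k\inf\cL_{h_k}\le\inf_X\cL^\bullet$. By (a) and (b), every sequence with $\cL_{h_k}(y_k)-\inf\cL_{h_k}\to0$ has a limit point $y$ with $\cL^\bullet(y)\le\liminf_k\inf\cL_{h_k}$. So $\inf\cL_{h_k}\to\min_X\cL^\bullet$. The remaining assertions follow from (b), (c) and Lemma~\ref{lem:env}(ii).
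\end{proof}

We call the minimizers of $\cL^\cc$ the \emph{generalized solutions} of $(P_0)$. If $L^\cc=L$, they are true minimizers of $\cL_0$ in $X$.

\begin{corollary}[Convergence]\label{cor:conv}
Let $L$ be admissible. If $\alpha\ne\beta$, or if $L$ is convex in $(v,w)$, then $\min\cL_h\to\inf\cL_0$, and every limit point of solutions of $(P_h)$ is a generalized solution of $(P_0)$.
\end{corollary}

\begin{proof}
In both cases $L^\dd=L^\cc$ by Lemma~\ref{lem:env}.
\end{proof}

\begin{remark}\label{rem:bc}
For equal orders little is lost by taking zero boundary values. Changing the two end values of a grid function changes $D_hy$ by $O(h^{1/p-\lambda})$ in $L^p$. An affine boundary layer of width $\delta$ changes the Riemann--Liouville derivatives by $O(\delta^{1/p-\lambda})$ if $\lambda p<1$. So for $\lambda p<1$ any data $y(0)=A$, $y(1)=B$ lead to the same values in \eqref{main}. If $\alpha=\beta\ge1/p$, the terms $At^{-\alpha}$ and $B(1-t)^{-\alpha}$ in the derivatives make $\cL_0$ infinite on every Lipschitz function with $(A,B)\ne(0,0)$.
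\end{remark}

\subsection{A Convergence Criterion for Equal Orders}

From now on $\alpha=\beta$, unless we say otherwise. We call an admissible Lagrangian $F=F(z)$ \emph{faithful} if $F^\dd=F^\cc$.

For $y_0\in C_c^\infty(0,1)$ and $K>0$, the Lagrangian $F(z)+K|u-y_0(t)|^p$ is admissible. Put
\[
\Phi^\bullet(y)=\int_0^1F^\bullet(D_0y)\,dt,\qquad
M_K^\bullet(y_0)=\min_{y\in X}\bigl\{\Phi^\bullet(y)+K\|y-y_0\|^p\bigr\}.
\]
By parts (b) and (c) of Theorem~\ref{thm:limit} and a diagonal argument, $\Phi^\bullet$ is lower semicontinuous on $X$ for $L^p$ convergence. Since $M^\bullet_K(y_0)\le\Phi^\bullet(y_0)$ and $F$ is bounded below, the minimizers tend to $y_0$ in $L^p$ as $K\to\infty$. Hence
\begin{equation}\label{pen}
\lim_{K\to\infty}M_K^\bullet(y_0)=\Phi^\bullet(y_0).
\end{equation}

\begin{theorem}[The convergence criterion]\label{thm:crit}
Let $\alpha=\beta$ and let $F$ be admissible. The following are equivalent:
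\begin{enumerate}
\item[(i)] $F$ is faithful;
\item[(ii)] $\min\cL_h\to\inf\cL_0$ for every admissible $L=F(z)+V(t,u)$;
\item[(iii)] for every such $L$, all limit points of solutions of $(P_h)$ are generalized solutions of $(P_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $L^\bullet=F^\bullet+V$, Theorem~\ref{thm:limit} shows that (i) implies (ii) and (iii). Put $G=F^\cc-F^\dd\ge0$. We claim that each of (ii) and (iii) implies
\begin{equation}\label{null}
\int_0^1G(D_0y_0)\,dt=G(0)\qquad\text{for all }y_0\in C_c^\infty(0,1).
\end{equation}
Under (ii), $M_K^\dd=M_K^\cc$, and both sides vanish by \eqref{pen}.

Under (iii), for each $s\in[0,1]$ the problems defining $M_K^\dd(sy_0)$ and $M_K^\cc(sy_0)$ have a common minimizer $x_s$. These minimizers are bounded in $L^p$ uniformly in $s$, and for both envelopes
\[
M_K^\bullet(s'y_0)-M_K^\bullet(sy_0)\le K\bigl(\|x_s-s'y_0\|^p-\|x_s-sy_0\|^p\bigr).
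\]
Thus the two functions $s\mapsto M_K^\bullet(sy_0)$ are Lipschitz. At almost every $s$, the derivative of each equals the derivative of the right-hand side at $s'=s$. So their difference is constant, and \eqref{pen} gives \eqref{null}.

It remains to deduce from \eqref{null} that $G=0$. Let $z_0$ be a minimum point of $F$. Both envelopes equal $F(z_0)$ there, so $G(z_0)=0$. Choose $y_0\in C_c^\infty(0,1)$ with $D_0y_0(1/2)=z_0$. This is possible because a nonnegative bump in $(0,1/2)$ changes only the left derivative at $1/2$, and a nonnegative bump in $(1/2,1)$ changes only the right one.

Apply \eqref{null} to $y_0+r\delta^\alpha\chi(t)\cos(t/\delta)$, with $\chi\in C_c^\infty(0,1)$ and $r>0$, and let $\delta\to0$. By Lemma~\ref{lem:comm},
\[
\int_0^1\bigl\langle G\bigl(D_0y_0(t)+r\chi(t)D_0\cos\bigr)\bigr\rangle\,dt=\int_0^1G(D_0y_0(t))\,dt .
\]
Let $\chi$ tend boundedly to the indicator of an interval, and then shrink the interval to $1/2$. We get $\langle G(z_0+rD_0\cos)\rangle=0$. The ellipses
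\[
rD_0\cos t=r\bigl(\cos(t+\alpha\pi/2),\cos(t-\alpha\pi/2)\bigr),\qquad r>0,
\]
fill $\R^2\setminus\{0\}$. As $G$ is continuous and nonnegative, $G=0$.
\end{proof}

\subsection{The Two-Well Problem}

The simplest nonconvex relative of the quadratic Lagrangian in \cite[Example~2]{BFT1} is
\begin{equation}\label{well}
F(z)=\min\bigl\{|z-z_*|^2,\,|z+z_*|^2\bigr\},\qquad z_*=(a,b)\ne0 .
\end{equation}
It is admissible with $p=2$. Put $\mu=1-\alpha$ and
\[
J(\theta)=\tfrac12|z_*|^2+ab\cos\mu(\pi-\theta),\qquad
\kappa=|z_*|^2-J(0)=\tfrac12|z_*|^2+ab\cos\alpha\pi>0 .
\]
Direct integration gives $J(\theta)=\sum_{k\in\Z}J_{|k|}e^{ik\theta}$ on $[0,2\pi]$, where
\[
J_0=\frac{|z_*|^2}2+ab\,\frac{\sin\mu\pi}{\mu\pi},\qquad
J_k=-\frac{ab\,\mu\sin\mu\pi}{\pi(k^2-\mu^2)}\quad(k\ge1).
\]
Let $d_m=J_{m-1}-2J_m+J_{m+1}$ for $m\ge1$, so that $d_m=O(m^{-4})$. Finally, let $q(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part of $x$.

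\begin{theorem}[The devil's staircase]\label{thm:wells}
Let $\alpha=\beta$. The Lagrangian \eqref{well} is faithful if and only if $ab\ge0$. In all cases,
\begin{equation}\label{Fc}
F^\cc(z)=\min_{|s|\le1}\bigl\{|z-sz_*|^2+J(0)(1-s^2)\bigr\}.
\end{equation}
If $ab<0$, then
\begin{equation}\label{Fd}
F^\dd(z)=\min_{|s|\le1}\Bigl\{|z-sz_*|^2+4\sum_{m\ge1}d_m\,q\Bigl(m\,\frac{1+s}2\Bigr)\Bigr\}.
\end{equation}
In this case $\nabla F^\dd(z)=2z-2s(z\cdot z_*)z_*$, where $s:\R\to[-1,1]$ is nondecreasing, Lipschitz and onto. For coprime integers $0<j<n$, the function $s$ equals $2j/n-1$ exactly on an interval of length $2\sum_{n\mid m}md_m>0$. It is locally constant precisely outside a Cantor set of measure $2\kappa$.
\end{theorem}

\begin{proof}
For a periodic sequence $\eta$ we have
\[
\langle F(z+D_1\eta)\rangle=\min_S\,\langle|z+D_1\eta-Sz_*|^2\rangle,
\]
where $S$ runs over the sequences of signs with the same period. We minimize first over $\eta$, for a fixed $S$ of mean $s$. By \eqref{phase}, at a frequency $\theta\ne0$ this amounts to projecting $\hat S(\theta)(a,b)$ on the complex line spanned by $(e^{i\varphi(\theta)},1)$. The resulting pair is real, since $\varphi(2\pi-\theta)=2\pi-\varphi(\theta)$. The squared distance from $(a,b)$ to that line is $\frac12|a-e^{i\varphi(\theta)}b|^2=J(\theta)$. Hence
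\begin{equation}\label{ising}
F^\dd(z)=\inf_S\Bigl\{|z-sz_*|^2+\sum_{\theta\ne0}J(\theta)|\hat S(\theta)|^2\Bigr\},\qquad
\sum_{\theta\ne0}|\hat S(\theta)|^2=1-s^2 .
\end{equation}
The same computation applies to $F^\cc$, with $S$ a measurable periodic function and the optimal pair approximated in $L^2$ by its Fourier sums. By \eqref{phase0}, the weight is then $J(0)$ at every frequency. This proves \eqref{Fc}.

If $ab\ge0$, then $J(\theta)\ge J(0)$. So $F^\dd\ge F^\cc$, and $F$ is faithful. Let $ab<0$ from now on. The choice $S_n=(-1)^n$ gives $F^\dd(0)\le J(\pi)<J(0)=F^\cc(0)$, so $F$ is not faithful.

Summing twice gives $J_k=\sum_{m>k}(m-k)d_m$ for $k\ge0$. Therefore
\begin{equation}\label{fejer}
J(\theta)=\sum_{m\ge1}d_m\bigl|1+e^{i\theta}+\dots+e^{i(m-1)\theta}\bigr|^2 .
\end{equation}
Thus the weighted sum in \eqref{ising} equals $4\sum_md_mV_m$, where $V_m$ is the variance, over $n$, of the number of plus signs among $S_{n+1},\dots,S_{n+m}$. This number is an integer with mean $m\rho$, where $\rho=(1+s)/2$. Hence $V_m\ge q(m\rho)$, with equality when it takes at most two consecutive values.

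Equality always holds for $m=1$. For $m\ge2$ we have $d_m>0$, because $x\mapsto(x^2-\mu^2)^{-1}$ is strictly convex on $[1,\infty)$. For each rational $\rho\in[0,1]$, the periodic sequence
\[
S_n=2\bigl(\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor\bigr)-1
\]
gives equality for all $m$ at once. Since the series in \eqref{Fd} is continuous in $s$, that formula follows.

Now write
\[
F^\dd(z)=|z|^2+\min_{|s|\le1}\{\Psi(s)-2xs\},\qquad x=z\cdot z_*,
\]
where $\Psi(s)=|z_*|^2s^2+4\sum_md_mq(m(1+s)/2)$. In the sense of distributions $q''=-2+2\sum_{j\in\Z}\delta_j$, and $\sum_mm^2d_m=J(0)$ by \eqref{fejer}. Hence, on $(-1,1)$,
\[
\Psi''=2\kappa+\sum_{m\ge2}4md_m\sum_{0<j<m}\delta_{2j/m-1},
\]
which is a finite positive measure. So $\Psi$ is uniformly convex, with a corner at every rational point and at no other point of $(-1,1)$.

The minimizer $s(x)$ is unique and is determined by $2x\in\partial\Psi(s)$, where $\Psi=+\infty$ outside $[-1,1]$. It is nondecreasing, onto, and Lipschitz with constant $1/\kappa$, and the derivative of the minimum with respect to $x$ is $-2s(x)$. A corner of $\Psi$ produces an interval of constancy whose length is half the jump of $\Psi'$, as stated. The values $\pm1$ are taken on two half-lines. The interval between these has length $\frac12\Psi''((-1,1))$, so removing the interiors of all intervals of constancy leaves a compact set of measure $2\kappa$. This set has empty interior because the rationals are dense, and it has no isolated points because $s$ is continuous.
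\end{proof}

For $F^\cc$ the minimizer in \eqref{Fc} is $x/\kappa$, truncated at $\pm1$. The effect of the grid is to insert a flat step at every rational height of this ramp.

\subsection{Conditions of Legendre Type}

The failure in Theorem~\ref{thm:wells} is already visible with oscillations of period two. One may hope to exclude all failures by a condition on the Hessian of $F$. By \eqref{phase}, the second variation at a constant state and at frequency $\theta$ has the sign of $F_{vv}+2\cos\varphi(\theta)F_{vw}+F_{ww}$. The next theorem shows that positivity at all frequencies is not enough, and that no refinement of it gives a characterization.

\begin{theorem}[There is no local criterion]\label{thm:leg}
Let $\alpha=\beta$ and $p=2$. There are $\varepsilon>0$ and a smooth admissible $F$ such that:
\begin{enumerate}
\item[(i)] $F_{vv}+F_{ww}-2|F_{vw}|\ge4\varepsilon$ everywhere, and in particular $F^\cc=F$;
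\item[(ii)] $F$ is not faithful;
\item[(iii)] every point of $\R^2$ has a neighborhood on which $F$ coincides with a smooth faithful Lagrangian.
\end{enumerate}
Thus any condition imposed separately on the germ of $F$ at each point, if necessary for faithfulness, is not sufficient.
\end{theorem}

\begin{proof}
Let $\psi$ be smooth and convex on $\R$, with bounded derivative, $\psi=0$ on $(-\infty,-1]$, and $\psi(0)=1$. Put
\[
F(v,w)=\psi(v+w)\,\psi(v-w)+\varepsilon(v^2+w^2).
\]
Then $F$ is admissible and $(\partial_v\pm\partial_w)^2F\ge4\varepsilon$. So $F$ is subharmonic in $\zeta$, and (i) follows from Lemma~\ref{lem:env}(iv).

Let $\varphi=\varphi(2\pi/3)=(2+\alpha)\pi/3$, which lies in $(0,\pi)$, and let $\vartheta_n=\pi/12+2\pi n/3$. By \eqref{phase}, the pair
\[
f_n=r\cos(\vartheta_n+\varphi/2),\qquad g_n=r\cos(\vartheta_n-\varphi/2)
\]
has the form $D_1\eta$ with $\eta$ of period three. We have
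\[
f_n+g_n=2r\cos(\varphi/2)\cos\vartheta_n,\qquad f_n-g_n=-2r\sin(\varphi/2)\sin\vartheta_n .
\]
The angles $\vartheta_0,\vartheta_1,\vartheta_2$ lie in $(0,3\pi/2)$, so for each $n$ either $\cos\vartheta_n<0$ or $\sin\vartheta_n>0$. Fix $r$ so large that, for each $n$, one of the numbers $f_n\pm g_n$ is at most $-1$. Take $\varepsilon=1/(2r^2)$. Then
\[
F^\dd(0)\le\langle F(f,g)\rangle=\varepsilon r^2=\tfrac12<1=F^\cc(0),
\]
which proves (ii).

To prove (iii), fix $z_0$ and let $Q$ be the Taylor polynomial of degree two of $F$ at $z_0$. For any periodic pair $(f,g)=D_1\eta$, relation \eqref{phase} gives $\langle f^2\rangle=\langle g^2\rangle\ge|\langle fg\rangle|$. By (i), for every $z$,
\[
\langle Q(z+D_1\eta)\rangle\ge Q(z)+\varepsilon\langle|D_1\eta|^2\rangle .
\]
Take $\chi\in C_c^\infty(\R^2)$ equal to $1$ near the origin, and put $R_\delta(z)=\chi((z-z_0)/\delta)(F-Q)(z)$. The Hessian of $R_\delta$ is uniformly $O(\delta)$, so $R_\delta+\varepsilon|z|^2$ is convex for small $\delta$. The function
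\[
\tilde F(z)=Q(z)+R_\delta(z)+K\psi\bigl(|z-z_0|^2-2\bigr)
\]
is smooth, coincides with $F$ near $z_0$, and is admissible for large $K$. Its last term is convex. The inequality for $Q$ and Jensen's inequality now give $\langle\tilde F(z+D_1\eta)\rangle\ge\tilde F(z)$. Hence $\tilde F^\dd=\tilde F$, and $\tilde F$ is faithful by Lemma~\ref{lem:env}(ii).
\end{proof}

\subsection{Other Discretizations}

By a \emph{convolution scheme} we mean the problem obtained from $(P_h)$ on replacing $D_h$ by
\begin{equation}\label{scheme}
\tilde D_hy(t)=h^{-\alpha}\sum_{j\in\Z}k_j\,y(t-jh),\qquad k_j\in\R^2,\quad\sum_j|k_j|<\infty .
\end{equation}
Its functional is denoted by $\tilde\cL_h$. The scheme is \emph{nondegenerate} if $\hat k=\sum_j(-1)^jk_j\ne0$. For instance, the Gr\"unwald--Letnikov formulas with arbitrary integer shifts and the L1 formula give nondegenerate schemes.

We need one observation. Let $\eta$ be a periodic sequence. Suppose that $y_h\in\cF_h$ is uniformly $O(h^\alpha)$, and that $y_h(nh)=h^\alpha\eta(n)$ except at a bounded number of points next to each end of $[0,1]$. By summability, $\tilde D_hy_h(nh)$ is uniformly bounded, and its distance from $\tilde D_1\eta(n)$ tends to zero as $\min\{n,N-n\}\to\infty$. Hence, for $L=F(z)+K|u|^p$,
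\begin{equation}\label{test}
\tilde\cL_h(y_h)\longrightarrow\langle F(\tilde D_1\eta)\rangle .
\end{equation}

\begin{theorem}[A barrier for convolution schemes]\label{thm:barrier}
Let $\alpha=\beta$ and $p=10$. Let
\[
L(u,v,w)=Ku^{10}+20^{-40}|\zeta|^{10}-\sum_{l=1}^4 20^{-l^2}\operatorname{Re}\zeta^{2l},\qquad\zeta=v-e^{-i\alpha\pi}w .
\]
There is $K>0$, depending only on $\alpha$, such that $\cL_0$ attains its minimum in $X$ and, for every nondegenerate convolution scheme,
\[
\limsup_{h\to0}\ \inf_{\cF_h}\tilde\cL_h\le-2<-1\le\min_X\cL_0 .
\]
\end{theorem}

\begin{proof}
Write $L=F(z)+Ku^{10}$. The polynomial $F$ is even, admissible and subharmonic in $\zeta$, and $F(0)=0$. Hence $F^\cc=F$, and the minimum is attained. By \eqref{pen} with $y_0=0$, it is at least $-1$ for large $K$.

We claim that every ray from the origin contains a point where $F\le-2$. Consider the ray $\arg\zeta=\phi$. Two of the five points $e^{2il\phi}$, $0\le l\le4$, are at angular distance at most $2\pi/5$. So $\cos2m\phi\ge\cos(2\pi/5)>0.3$ for some $m\in\{1,2,3,4\}$. At $|\zeta|=20^m$,
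\[
\sum_{l=1}^420^{-l^2}\operatorname{Re}\zeta^{2l}=20^{m^2}\sum_{l=1}^420^{-(l-m)^2}\cos2l\phi\ge20\Bigl(0.3-\frac3{20}\Bigr)=3,
\]
while $20^{-40}|\zeta|^{10}\le1$. This proves the claim.

Given a scheme, choose $r>0$ with $F(r\hat k)\le-2$, and take $\eta(n)=r(-1)^n$. Then $\tilde D_1\eta=\pm r\hat k$, and \eqref{test} completes the proof.
\end{proof}

There is nevertheless a remedy that keeps the differences of \cite{BFT1}.

\begin{theorem}[Two grids]\label{thm:two}
Let $H=mh$, where $m$ and $1/H$ are positive integers, and minimize $\cL_h$ over the smaller space $\cF_H$.
\begin{enumerate}
\item[(a)] Let $\alpha,\beta\in(0,1)$ be arbitrary and let $L$ be admissible. If $H\to0$ and $m\to\infty$, the minima tend to $\inf\cL_0$, and the minimizers form a minimizing sequence of $(P_0)$.
\item[(b)] If $\alpha=\beta$ and $m$ is fixed, there are an exponent $p$ and an admissible polynomial $L$ such that $\limsup_{H\to0}\min_{\cF_H}\cL_h<\inf\cL_0$.
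\end{enumerate}
\end{theorem}

\begin{proof}
Let $y\in\cF_H$. On the first half of each cell of length $H$ we have $y'(t)=2(y(t+H/2)-y(t))/H$. So \eqref{transl} gives
\[
H^{1-\alpha}\|y'\|\le C\|D_0^+y\|,\qquad H^{1-\beta}\|y'\|\le C\|D_0^-y\| .
\]
Together with \eqref{cons}, this yields $\|D_hy-D_0y\|+\|y^\sigma-y\|\le Cm^{\lambda-1}\|D_0y\|$. By \eqref{H2} and \eqref{H1},
\[
|\cL_h(y)-\cL_0(y)|\le C\bigl(m^{\lambda-1}+\omega(h)\bigr)\bigl(\cL_0(y)+C\bigr),\qquad y\in\cF_H .
\]
The interpolants of a function in $C_c^\infty(0,1)$ converge to it in $W^{1,p}$, and hence in $X$. Therefore $\inf_{\cF_H}\cL_0\to\inf_{\cF_0}\cL_0$, and (a) follows.

For (b), let $\eta$ be the periodic sequence that is affine between multiples of $m$ and has $\eta(mj)=(-1)^j$. It is not constant, so $\zeta(D_1\eta)$ takes some nonzero values; call them $\zeta_1,\dots,\zeta_l$. The polynomial $F=\prod_{j=1}^l|1-\zeta/\zeta_j|^2$ is subharmonic in $\zeta$ and admissible with $p=2l$, and $\langle F(D_1\eta)\rangle<1=F(0)$. Take $L=F+Ku^p$. By \eqref{test}, the upper limit of the minima is at most $\langle F(D_1\eta)\rangle$. By \eqref{pen}, $\inf\cL_0\to1$ as $K\to\infty$.
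\end{proof}

\section{Examples}\label{sec:ex}

We give two examples, both with $\alpha=\beta$.

\begin{example}
Consider the two-sided version of Bolza's problem,
\[
L=u^2+F(v,w),\qquad F(v,w)=(v^2-1)^2+(w^2-1)^2,
\]
which is admissible with $p=4$. For $\eta(n)=2^{-\alpha}(-1)^n$ we have $D_1\eta(n)=(-1)^n(-1,1)$. So $\min\cL_h\to0$ by \eqref{test}.

On the other hand, let $P$ be the polynomial of degree four with $P(0)=1$ that vanishes at the four points $\zeta(\pm1,\pm1)$. The function $U=\max\{|P(\zeta)|-\frac12,0\}$ is subharmonic, has quartic growth, and vanishes near the zeros of $F$. Hence $F\ge cU$ for some $c>0$, and $F^\cc(0)\ge c/2$ by Lemma~\ref{lem:env}(iv). A function with $\cL^\cc(y)=0$ would have to be $y=0$, and $\cL^\cc(0)>0$. Since $\cL^\cc$ attains its minimum,
\[
\lim_{h\to0}\min\cL_h=0<\inf\cL_0\qquad\text{for every }\alpha=\beta\in(0,1).
\]
By Corollary~\ref{cor:conv}, the limit and the infimum agree as soon as $\beta\ne\alpha$.
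\end{example}

\begin{example}
In Theorem~\ref{thm:wells} take $\alpha=\beta=1/2$ and $z_*=(1,-1)$. Then $x=v-w$, $J(0)=\kappa=1$, and $J_k=2/(\pi(4k^2-1))$ for $k\ge1$. The bounded steps of the staircase have total length
\[
2\sum_{m\ge2}m(m-1)d_m=4\sum_{k\ge1}J_k=\frac4\pi ,
\]
and the central step has length
\[
2\sum_{m\text{ even}}md_m=4\sum_{k\ge1}(-1)^{k+1}kJ_k=\frac2\pi .
\]
So the staircase occupies the strip $|v-w|\le1+2/\pi$, whereas the continuous ramp occupies $|v-w|\le1$. In the central strip $|v-w|\le1/\pi$ the two envelopes are
\[
F^\dd(v,w)=v^2+w^2,\qquad F^\cc(v,w)=1+2vw .
\]
\end{example}

\section{Conclusion}\label{sec:conc}

For admissible Lagrangians and zero boundary values, the fractional difference problems of \cite{BFT1} always have a continuum limit. When the two orders differ, or the Lagrangian is convex in the derivatives, it is the relaxed Riemann--Liouville problem. When the orders are equal, the grid can leave a trace that does not disappear with the step. This trace can be computed exactly for two quadratic wells. Its absence cannot be characterized by a local condition, and no nondegenerate convolution scheme avoids it for all Lagrangians. Separating the grid of the unknowns from the grid of the differences, with a ratio of steps tending to infinity, removes it.

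Some questions are not answered here. We have no rate of convergence in \eqref{main}. Nonzero boundary values with $\lambda p\ge1$ are not covered; for $\alpha=\beta=1/p$ the scaling in Remark~\ref{rem:bc} suggests a finite boundary layer energy. It would also be of interest to compute $F^\dd$ for three or more wells, and to decide whether faithfulness of a polynomial with rational coefficients can be tested by an algorithm.

\end{document}
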